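# Test Sets for Weakly Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weakly efficient points of a convex vector problem with arbitrarily many constraints are known to be characterized by a Lagrangian inequality, which has to hold up to $\varepsilon$ on finite subsets of the convex domain $C$. For $\dim C\ge2$ we determine all sets which can take the place of the finite ones in every convex problem on $C$. The basis is a theorem for $C\subset\mathbb R^n$: the constraints single out a chain of at most $n$ faces, and on every bounded set isolated from this chain the inequality can be satisfied with $n$ constraints. We also show that the multipliers for a finite set can be made to depend on at most $m\ge1$ of its points, in every convex problem on $C$, if and only if $\dim C<\aleph_m$. Neither semicontinuity nor a constraint qualification is assumed.

**Zusammenfassung:** Schwach effiziente Punkte konvexer Vektorprobleme lassen sich durch eine Lagrange-Ungleichung kennzeichnen, die auf endlichen Teilmengen des konvexen Grundbereichs $C$ bis auf $\varepsilon$ gelten muss. Für $\dim C\ge2$ bestimmen wir alle Mengen, die bei jedem konvexen Problem auf $C$ an die Stelle der endlichen treten können. Ferner wird geklärt, wann die Multiplikatoren stets durch höchstens $m$ Punkte der endlichen Menge festgelegt werden können.

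## 1. Introduction

G. Heinecke and W. Oettli [9, Thm. 5] have characterized the weakly efficient points of a convex problem with infinitely many constraints by a multiplier rule which needs no constraint qualification and no topology on the domain $C$. In return, the Lagrangian inequality is asserted only up to $\varepsilon$, and only on a finite subset of $C$, on which the multipliers depend. We ask which other sets may be used. For $C\subset\mathbb R^n$ we show that, apart from unboundedness, every obstruction lies on a chain of at most $n$ faces. This chain depends only on the constraints, and every chain occurs (Theorem 1). From this we obtain, for $C$ of any dimension $\ge2$, a geometric description of all sets which serve for every convex problem on $C$ (Theorem 2). For the exact rule, with finitely many constraints and $\varepsilon=0$, the same question leads to the finite sets alone (Theorem 3). We conclude with the opposite question, whether the multipliers need depend on all points of a finite set. Here the answer is governed by the algebraic dimension of $C$ (Theorem 4).

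For closed $C\subset\mathbb R^n$ and lower semicontinuous functions every bounded set may be used, by Helly's theorem; compare [14, §21] and the limiting Lagrangians in [4], [10]. Continuity assumptions also underlie the sequential conditions in [11]. In linear spaces without topology, [7] expresses the dual value of a given problem through relaxed finite subproblems, while [8] closes the duality gap under Slater's condition by modifying the Lagrangian. The idea of descending through faces comes from the facial reduction of Borwein and Wolkowicz [5]. There the faces belong to the constraint cone, and the multiplier rule is asserted on the reduced domain. Here they belong to the domain, and one multiplier serves on all levels of the chain at once. To our knowledge the sets on which the unmodified inequality can always be satisfied have not been determined before.

## 2. Preliminaries

The following assumptions hold in all sections:

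- $Y$ is a real linear topological space, $P\subset Y$ is a convex cone with nonempty interior, and $P^*$ is the cone of continuous linear functionals which are nonnegative on $P$;
- $C$ is a nonempty convex subset of a real linear space, and $T$ is any set;
- $\Phi:C\to Y$ is $P$-convex, i.e., $\lambda\Phi(x)+(1-\lambda)\Phi(x')-\Phi(\lambda x+(1-\lambda)x')\in P$ for $x,x'\in C$, $\lambda\in[0,1]$;
- $\varphi(t,\cdot):C\to\mathbb R$ is convex for each $t\in T$.

By a *problem on* $C$ we mean

$$\text{w-eff}\,\{\Phi(x),P\mid x\in S\},\qquad S:=\{x\in C\mid\varphi(t,x)\le0\ \ \forall t\in T\}.\tag{1}$$

Its solutions are the points $x^o\in S$ such that $\Phi(x^o)-\Phi(x)\notin\operatorname{int}P$ for all $x\in S$. We use the following scalarization.

**Lemma 1** [9, Lemma 2]. *A point $x^o\in S$ solves (1) if and only if, for some $y^*\in P^*\setminus\{0\}$, the convex function*

$$f(x):=\langle y^*,\Phi(x)-\Phi(x^o)\rangle\tag{2}$$

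*is nonnegative on $S$.*

Such a $y^*$ will be called a *weight* of $x^o$. In a *scalar* problem we have $Y=\mathbb R$, $P=\mathbb R_+$, and we take $y^*=1$.

A *multiplier* is a family $v=(v_t)_{t\in T}$ of nonnegative numbers with finite support. We call $X\subset C$ a *test set* for $f$ iff for every $\varepsilon>0$ there is a multiplier $v$ with

$$L_v(x):=f(x)+\sum_{t\in T}v_t\varphi(t,x)\ge-\varepsilon\qquad\forall x\in X.\tag{3}$$

Theorem 5 of [9] says that $x^o\in S$ solves (1) if and only if, for some $y^*\in P^*\setminus\{0\}$, all finite subsets of $C$ are test sets. The proof given there applies to every weight. For finite $T$ one may take $\varepsilon=0$ [9, end of Section 6].

We write $\dim C$ for the algebraic dimension of the affine hull of $C$, and "ri", "cl", "conv" for relative interior, closure and convex hull. A *face* of $C$ is a convex subset $G$ such that $x,x'\in C$, $0<\lambda<1$ and $\lambda x+(1-\lambda)x'\in G$ imply $x,x'\in G$. The set $C\setminus G$ is then convex.

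**Lemma 2.**

*(i) A nonnegative convex function on a face $G$ of $C$ remains convex if it is extended by $0$ to $C$. In particular the function $1_G$, equal to $1$ on $G$ and to $0$ elsewhere, is convex on $C$.*

*(ii) If $E$ is a linear subspace, then every face $G'$ of $C\cap E$ has the form $G\cap E$ with a face $G$ of $C$.*

**Proof.** (i) If an inner point of a segment in $C$ lies in $G$, then the whole segment does. Otherwise the function vanishes at this point and is nonnegative at the endpoints.

(ii) Let $G$ consist of all $x\in C$ such that $g+\mu(g-x)\in C$ for some $g\in G'$ and $\mu>0$. Since $\mu$ may always be decreased, two points of $G$ admit a common $\mu$, and it follows that $G$ is convex. Equivalently, $x\in C$ belongs to $G$ iff $\lambda x+(1-\lambda)y\in G'$ for some $y\in C$ and $0<\lambda<1$. This property passes from an inner point of a segment in $C$ to its endpoints, so $G$ is a face. Clearly $G'\subset G\cap E$. If $x\in G\cap E$, then the corresponding $y$ lies in $C\cap E$, and therefore $x\in G'$. q.e.d.

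Two classical results will be needed. By Helly's theorem [14, §21], a family of compact convex sets in $\mathbb R^n$ with empty intersection has at most $n+1$ members with empty intersection. By the theorem of Fan, Glicksberg and Hoffman [6], if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative on this set.

## 3. The finite-dimensional case

In this section we assume that

$$C\subset\mathbb R^n,\qquad S\ne\emptyset.$$

A *chain* in $C$ consists of sets $G_0,\dots,G_r$ and $F_0,\dots,F_{r-1}$, where $r\ge0$, such that

$$G_0=C,\qquad F_j\text{ is a proper face of }\operatorname{cl}G_j,\qquad G_{j+1}=G_j\cap F_j\ne\emptyset.$$

Each $F_j$ is closed, is disjoint from $\operatorname{ri}G_j$, and has smaller dimension than $G_j$ [14, §18]. Hence $r\le n$. Each $G_{j+1}$ is a face of $G_j$, and thus of $C$. Since the $F_j$ decrease, we have

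$$G_{j+1}=C\cap F_j.\tag{4}$$

The chain divides $C$ into the layers $D_j:=G_j\setminus G_{j+1}$ $(j<r)$ and $D_r:=G_r$. We call $X\subset C$ *isolated from the chain* iff

$$\operatorname{cl}(X\cap D_j)\cap F_j=\emptyset\qquad(j=0,\dots,r-1).\tag{5}$$

Such a set may meet every layer. Finite sets satisfy (5), because $D_j\cap F_j=\emptyset$.

We now associate a chain with the constraints. For a convex function $h:C\to\mathbb R$ and a nonempty convex set $G\subset C$, let $h_G$ be the lower semicontinuous hull of the function which equals $h$ on $G$ and $+\infty$ elsewhere in $\mathbb R^n$. It is convex and nowhere $-\infty$ [14, Thm. 7.4], and

$$h_G\le h\ \text{ on }G,\qquad h_G=h\ \text{ on }\operatorname{ri}G,\qquad h_G\le h_{G'}\ \text{ if }G'\subset G.\tag{6}$$

For $G\supset S$ the convex set

$$Z(G):=\{z\in\operatorname{cl}G\mid\varphi_G(t,z)\le0\ \ \forall t\in T\}$$

therefore satisfies

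$$S\subset Z(G),\qquad Z(G)\cap\operatorname{ri}G=S\cap\operatorname{ri}G.\tag{7}$$

Start with $G_0:=C$, and suppose that $G_j\supset S$ has been defined. If $S$ meets $\operatorname{ri}G_j$, set $r:=j$ and stop. Otherwise let $F_j$ be the smallest face of $\operatorname{cl}G_j$ containing $Z(G_j)$, and set $G_{j+1}:=G_j\cap F_j\supset S$. By (7), $Z(G_j)$ misses $\operatorname{ri}G_j$, so it lies in a supporting hyperplane of $\operatorname{cl}G_j$ which does not contain $\operatorname{cl}G_j$ [14, Thm. 11.6]. Thus $F_j$ is proper, and the process ends with a chain. We call it the *chain of the constraints*. It does not involve $\Phi$, $P$ or $x^o$.

**Theorem 1.**

*(i) Let $X\subset C$ be bounded and isolated from the chain of the constraints. Then for every convex $f:C\to\mathbb R$ which is nonnegative on $S$, and for every $\varepsilon>0$, (3) is satisfied by a multiplier with at most $n$ nonzero components.*

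*(ii) Every chain in $C$ is the chain of the constraints of a solvable scalar problem whose bounded test sets are exactly the bounded sets isolated from this chain.*

**Proof.** (i) Choose $s\in S\cap\operatorname{ri}G_r$. Adding $s$ to $X$ does not affect (5), so let $s\in X$. The sets

$$K_j:=\operatorname{conv}\operatorname{cl}(X\cap D_j)\subset\operatorname{cl}G_j,\qquad K:=\operatorname{conv}(K_0\cup\dots\cup K_r)$$

are compact. Since $(\operatorname{cl}G_j)\setminus F_j$ is convex, (5) gives

$$K_j\cap F_j=\emptyset\qquad(j<r).\tag{8}$$

By a representation of $z\in K$ we mean an expression $z=\sum_{i\in I}\lambda_iz_i$ with $I\subset\{0,\dots,r\}$, $z_i\in K_i$, $\lambda_i>0$, $\sum\lambda_i=1$. For convex $h:C\to\mathbb R$ put

$$\hat h(z):=\inf\sum_{i\in I}\lambda_i\,h_{G_i}(z_i),$$

where the infimum is over all representations of $z$, and put $\hat h:=+\infty$ outside $K$. Thus $\hat h$ is the convex hull of the restrictions of the functions $h_{G_i}$ to the nonempty $K_i$. The convex hull of finitely many lower semicontinuous proper convex functions with bounded domains is again lower semicontinuous, proper and convex [14, Cor. 9.8.3]. Hence the level sets of $\hat h$ are compact and convex. By (6) we have $\hat h\le h$ on $X$.

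We claim that

$$z\in K,\quad\hat\varphi(t,z)\le0\ \ \forall t\in T\quad\Longrightarrow\quad\hat f(z)\ge0.\tag{9}$$

Let $z$ satisfy the premise, and let $j$ be the smallest index occurring in any representation of $z$. All points $z_i$ in all representations then lie in $\operatorname{cl}G_j$. From (6) and the convexity of $h_{G_j}$ we obtain

$$\hat h(z)\ge h_{G_j}(z)\quad\text{for every convex }h:C\to\mathbb R.\tag{10}$$

In particular $z\in Z(G_j)$. If $j<r$, then $z$ lies in the face $F_j$ of $\operatorname{cl}G_j$. A representation in which $j$ occurs then has $z_j\in F_j$, contrary to (8). Hence $j=r$.

For $0\le\lambda<1$ the point $x_\lambda:=(1-\lambda)s+\lambda z$ lies in $Z(G_r)$ and in $\operatorname{ri}G_r$, so it is feasible by (7). Therefore

$$0\le f(x_\lambda)=f_{G_r}(x_\lambda)\le(1-\lambda)f(s)+\lambda f_{G_r}(z)\qquad(0<\lambda<1).$$

Letting $\lambda\to1$ we find $f_{G_r}(z)\ge0$, and (10) yields (9).

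By (9), the compact convex sets

$$\{z\mid\hat f(z)\le-\varepsilon\},\qquad\{z\mid\hat\varphi(t,z)\le\delta\}\quad(t\in T,\ \delta>0)$$

have no common point. By Helly's theorem, at most $n+1$ of them already have no common point. The first set is among these, since all others contain $s$. Consequently there are $\mathcal T\subset T$ with $|\mathcal T|\le n$ and $\delta>0$ such that the system

$$\hat f(z)+\varepsilon<0,\qquad\hat\varphi(t,z)-\delta<0\quad(t\in\mathcal T)$$

is inconsistent. We apply the Fan–Glicksberg–Hoffman theorem on the convex set where these functions are finite, which contains $X$. We obtain numbers $u\ge0$ and $u_t\ge0$, not all zero, such that

$$u\,(\hat f(x)+\varepsilon)+\sum_{t\in\mathcal T}u_t(\hat\varphi(t,x)-\delta)\ge0\qquad\forall x\in X.$$

Setting $x=s$ shows that $u>0$. Since $\hat f\le f$ and $\hat\varphi(t,\cdot)\le\varphi(t,\cdot)$ on $X$, the numbers $v_t:=u_t/u$ $(t\in\mathcal T)$ satisfy (3).

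(ii) Given a chain, let $T:=\{0,\dots,r-1\}$ and

$$\Phi:=1_{G_r},\qquad\varphi(j,x):=\begin{cases}\operatorname{dist}(x,F_j)&\text{if }x\in G_j,\\0&\text{if }x\in C\setminus G_j.\end{cases}$$

These functions are convex by Lemma 2. On $D_j$ with $j<r$ the constraint $\varphi(j,\cdot)$ is positive and all others vanish. On $G_r$ all constraints vanish. Hence $S=G_r$, and every point of $S$ is a solution.

For $j<r$ we have $\operatorname{ri}G_j\subset D_j$, and $h_{G_j}$ is determined by the values of $h$ on $\operatorname{ri}G_j$ [14, Cor. 7.3.4]. It follows that $Z(G_j)=F_j$, so the given chain is the chain of the constraints. Finally $L_v=0$ on $D_r$, and

$$L_v(x)=-1+v_j\operatorname{dist}(x,F_j)\qquad(x\in D_j,\ j<r).$$

Thus $X$ is a test set iff $\operatorname{dist}(\cdot,F_j)$ is bounded away from zero on $X\cap D_j$ for each $j<r$. For bounded $X$ this is (5). q.e.d.

**Remark.** For $C=[0,1]^n$ and $F_{j-1}=G_j=\{x\in C\mid x_1=\dots=x_j=0\}$ $(j=1,\dots,n)$ we have $r=n$. In the problem just constructed, a set which meets every layer requires all $n$ constraints as soon as $\varepsilon<1$. So the bound $n$ is attained both for the faces and for the constraints.

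Let $X_k$ be the set of all $x\in C$ with $\|x\|\le k$ which either lie in $D_r$, or lie in some $D_j$ with $j<r$ and satisfy $\operatorname{dist}(x,F_j)\ge1/k$. These sets depend only on the constraints. They satisfy (5) and increase to $C$. Since $f\ge L_v$ on $S$, Lemma 1 and Theorem 1 give the following characterization.

**Corollary 1.** *A point $x^o\in S$ solves (1) if and only if there is $y^*\in P^*\setminus\{0\}$ such that, for each $k$, some multiplier with at most $n$ nonzero components satisfies $L_v\ge-1/k$ on $X_k$.*

## 4. Universal test sets

In this section the underlying linear space is arbitrary, and we assume that

$$\dim C\ge2.$$

A set will be called *bounded* iff it is a bounded subset of a finite-dimensional subspace. Closures of bounded sets are taken in such a subspace. We call $X\subset C$ *universal* iff it is a test set for every problem on $C$, every solution of this problem, and every weight of this solution.

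**Theorem 2.** *For $X\subset C$ the following are equivalent:*

*(i) $X$ is universal.*

*(ii) $X$ is a test set for every solvable scalar problem on $C$ with a single constraint.*

*(iii) $X$ is bounded, and*

$$\text{for every face }G\text{ of }C,\text{ all }x\in G\text{ and all }z\in\operatorname{cl}(X\setminus G),\text{ the segment }[x,z]\text{ meets }C\setminus G.\tag{11}$$

**Proof.** Clearly (i) implies (ii).

Let (iii) hold, and let $x^o$ be a solution of a problem on $C$, with $f$ formed from one of its weights. We restrict the problem to $C\cap E$, where $E$ is the finite-dimensional span of $X\cup\{x^o\}$, and form the chain of the restricted constraints. By Theorem 1 it suffices to verify (5).

Suppose that $z\in\operatorname{cl}(X\cap D_j)\cap F_j$. By Lemma 2 there is a face $G$ of $C$ with $G\cap E=G_{j+1}$. Then $X\cap D_j\subset X\setminus G$, so $z\in\operatorname{cl}(X\setminus G)$. The feasible point $x^o$ lies in $G_{j+1}$, hence both in $G$ and in $F_j$. Using (4) for the restricted problem we obtain

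$$C\cap[x^o,z]\subset C\cap E\cap F_j=G_{j+1}\subset G,$$

which contradicts (11). Thus (i) holds.

Now let (ii) hold. Suppose first that $X$ is not bounded. Then some linear functional is unbounded on $X$. This is clear if the span of $X$ is finite-dimensional; otherwise one may prescribe arbitrary values on a linearly independent sequence in $X$. Since $\dim C\ge2$, we can add a second functional so as to obtain a linear map $\pi$ into $\mathbb R^2$ for which $\pi(X)$ is unbounded and $\pi(C)$ lies in no line.

Choose $x^k\in X$ with $\|\pi(x^k)\|\to\infty$. After passing to a subsequence and rotating $\mathbb R^2$, we may assume that $\pi(x^k)/\|\pi(x^k)\|\to(1,0)$ and that the second coordinate of $\pi(x^k)$ has a limit in $[-\infty,\infty]$. Choose $x^o\in C$ such that the second coordinate of $\pi(x^o)$ differs from this limit, and write $(a(x),b(x)):=\pi(x)-\pi(x^o)$. Changing the sign of $b$ if necessary, we have for some $\beta>0$

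$$a(x^k)\to\infty,\qquad b(x^k)/a(x^k)\to0,\qquad b(x^k)\ge\beta\ \text{ for large }k.$$

As in Duffin's well-known example of a duality gap, we use the constraint $\varphi:=\sqrt{a^2+b^2}-a$, and we put $\Phi:=-b$. The point $x^o$ is feasible, and every feasible point has $b=0$, so $x^o$ is a solution. Since $\varphi\le b^2/(2a)$ where $a>0$, every $v\ge0$ gives

$$L_v(x^k)\le-b(x^k)\Big(1-\frac{v\,b(x^k)}{2a(x^k)}\Big)\le-\frac\beta2\qquad\text{for large }k.$$

This contradicts (ii). Hence $X$ is bounded.

Suppose finally that (11) fails for $G$, $x$ and $z$. Provide the linear space with any norm, and let

$$\Phi:=1_G,\qquad\varphi:=\operatorname{dist}(\cdot,[x,z]).$$

Then $S=C\cap[x,z]\subset G$, so $x$ is a solution. On $X\setminus G$ we have $L_v=-1+v\varphi$. Along a sequence in $X\setminus G$ converging to $z$ this tends to $-1$, whatever $v$ may be. Again (ii) is contradicted, and (iii) follows. q.e.d.

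**Corollary 2.**

*(i) If $C\subset\mathbb R^n$ is closed, then $X\subset C$ is universal if and only if it is covered by finitely many compact sets, each contained in the relative interior of some face of $C$.*

*(ii) $C$ itself is universal if and only if it is finite-dimensional, bounded and relatively open.*

**Proof.** (i) As $C$ is closed, (11) says that $\operatorname{cl}(X\setminus G)\cap G=\emptyset$ for every face $G$. The relative interior of a face is either contained in $G$ or disjoint from $G$ [14, Thm. 18.1]. So a covering of the stated kind implies (11), as well as boundedness.

Conversely, let $X$ be bounded and satisfy (11). Every $z\in\operatorname{cl}X$ lies in $\operatorname{ri}G$ for some face $G$ [14, Thm. 18.2]. For a small closed ball $B$ around $z$, the set $G\cap B$ is a compact subset of $\operatorname{ri}G$ and contains $X\cap B$. Finitely many such balls cover $\operatorname{cl}X$.

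(ii) By Theorem 2 we may assume that $C$ is bounded. If $C$ is relatively open, its only nonempty face is $C$, and (11) holds. Otherwise $C$ has a nonempty proper face $G$. Since $G\subset\operatorname{cl}\operatorname{ri}C\subset\operatorname{cl}(C\setminus G)$, (11) fails with $x=z\in G$. q.e.d.

**Remark.** If $C$ is not closed, limit points outside $C$ matter as well. Let $C$ be an open disc together with one boundary point $p$. Then $X$ is universal iff $X\setminus\{p\}$ stays at a positive distance from $p$. If instead $C$ is an open square together with the midpoint $p$ of an edge, then $X\setminus\{p\}$ has to stay at a positive distance from the whole edge.

The exact form of the rule admits no enlargement.

**Theorem 3.** *A set $X\subset C$ allows (3) to be satisfied with $\varepsilon=0$, for every problem on $C$ with finite $T$, every solution and every weight, if and only if $X$ is finite. An infinite set fails already for a scalar problem with one constraint.*

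**Proof.** For finite $X$ this is the result of [9] quoted in Section 2. Let $X$ be infinite. By Theorem 2 we may assume that it is bounded, so there are $x^k\in X$ with $x^k\to z$ and $x^k\ne z$.

Since $\dim C\ge2$, two different lines join $z$ to points of $C$. One of them, passing through $x^o\in C$ say, misses infinitely many $x^k$. In a finite-dimensional subspace containing $X$ and $x^o$, this line is the common zero set of finitely many affine functions. Hence there is an affine function $\Phi$, which we extend to the whole space, such that $\Phi(x^o)=\Phi(z)=0$ and $\Phi(x^k)<0$ along a subsequence.

With the constraint $\varphi:=\Phi^2$ the point $x^o$ is a solution. But $\Phi(x^k)\to0$, so for every $v\ge0$ the value $L_v(x^k)=\Phi(x^k)(1+v\,\Phi(x^k))$ is eventually negative along the subsequence. q.e.d.

## 5. Reduction to a bounded number of points

We return to finite test sets, with no restriction on $\dim C$. Let a problem, a solution, a weight and $\varepsilon>0$ be given, and let $m\ge1$ be an integer. An *$m$-point rule* assigns a multiplier $v(R)$ to every $R\subset C$ with $1\le|R|\le m$, in such a way that every nonempty finite $X\subset C$ has a subset $R$ of this kind for which $v(R)$ satisfies (3) on all of $X$. In $\mathbb R^n$, Corollary 1 provides a one-point rule: one retains a point of $X$ which enters the sets $X_k$ last.

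The notion is modelled on the monotone compression schemes of [1], and the connection with the cardinals $\aleph_m$ is taken from [1] and [13]. We use Kuratowski's theorem [13]: if $|\Omega|\ge\aleph_m$, and $\eta$ assigns a finite subset of $\Omega$ to each $m$-element subset of $\Omega$, then there is a set $A\subset\Omega$ of $m+1$ elements such that $\alpha\notin\eta(A\setminus\{\alpha\})$ for all $\alpha\in A$. Its known counterpart is the following.

**Lemma 3.** *If $|\Omega|<\aleph_m$, one can assign a finite set $\eta(B)\subset\Omega$ to each $B\subset\Omega$ with $1\le|B|\le m$, so that every nonempty finite $A\subset\Omega$ has such a subset $B$ with $A\subset\eta(B)$.*

**Proof.** For $m=1$ enumerate $\Omega$, and let $\eta(\{\alpha\})$ be the initial segment ending with $\alpha$. Assume the assertion for $m$, and let $|\Omega|<\aleph_{m+1}$. Well-order $\Omega$ so that each segment $\Omega_\alpha:=\{\beta\mid\beta\le\alpha\}$ has fewer than $\aleph_m$ elements, and choose a corresponding map $\eta_\alpha$ for $\Omega_\alpha$. Let $\eta(B)$ be the union of all $\eta_\alpha(B')$ with $\alpha\in B$, $B'\subset B\cap\Omega_\alpha$ and $1\le|B'|\le m$. Given $A$, take $\alpha:=\max A$, choose $B'\subset A$ with $A\subset\eta_\alpha(B')$, and put $B:=B'\cup\{\alpha\}$. q.e.d.

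Applied to the points of $C$, this lemma gives only a bound in terms of the cardinality of $C$. To reach the dimension we need a geometric fact. The descent through hyperplanes in its proof is familiar from Klee's work on semispaces [12].

**Lemma 4.** *Let $N(v)$, $v\in V$, be convex subsets of a linear space, and let $\mathcal U$ be an ultrafilter on $V$. Call a set $Q$ negligible iff*

$$V(Q):=\{v\in V\mid N(v)\cap Q=\emptyset\}\in\mathcal U.$$

*If all one-point sets are negligible, then every finite-dimensional affine subspace $E$ is a countable union of negligible sets.*

**Proof.** We use induction on $d:=\dim E$, the case $d=0$ being the hypothesis. Let $W$ be the set of points of $E$ which have no negligible neighbourhood in $E$. Suppose that $W$ contains $d+1$ affinely independent points, with barycentre $c$. These points have neighbourhoods $B_0,\dots,B_d$ in $E$ such that every convex set meeting all $B_i$ contains $c$. No $B_i$ is negligible, so the set of those $v$ for which $N(v)$ meets all $B_i$ belongs to $\mathcal U$. Then $\{c\}$ is not negligible, a contradiction.

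Hence $W$ lies in a hyperplane $H$ of $E$, to which the induction hypothesis applies. The set $E\setminus H$ is covered by negligible open subsets of $E$, and thus by countably many of them. q.e.d.

Let $\mathbb N:=\{1,2,\dots\}$. A *pseudo-intersection* of a family of subsets of $\mathbb N$ is an infinite set which is contained in each member up to finitely many elements. The cardinal $\mathfrak p$ is the least size of a family whose finite intersections are all infinite and which has no pseudo-intersection. One has $\aleph_1\le\mathfrak p\le2^{\aleph_0}$, and both $\mathfrak p=\aleph_1$ and $\mathfrak p>\aleph_1$ are consistent with ZFC [2]. A variant of $\mathfrak p$ for finitely supported probability measures is studied in [3]. In our setting the coefficients of the constraints may grow, and $\mathfrak p$ itself appears.

**Theorem 4.**

*(i) An $m$-point rule exists for every problem on $C$, every solution, every weight and every $\varepsilon>0$ if and only if $\dim C<\aleph_m$.*

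*(ii) A one-point rule exists in the same sense for every problem on $C$ with countable $T$ if and only if $\dim C<\mathfrak p$.*

*In both cases the counterexamples can be chosen scalar, with affine objective and constraints.*

**Proof.** We begin with sufficiency. Let $V$ be the set of multipliers with rational components, and consider the convex sets

$$N(v):=\{x\in C\mid L_v(x)<-\varepsilon\}.$$

For finite $X\subset C$ we may satisfy (3) with $\varepsilon/2$ and then approximate the multiplier by a rational one, so $V(X)\ne\emptyset$. Hence there is an ultrafilter $\mathcal U$ on $V$ for which all one-point sets are negligible. Put $\kappa:=\max\{\aleph_0,\dim C\}$. The span of $C$ is a union of at most $\kappa$ finite-dimensional subspaces. By Lemma 4, $C$ is covered by negligible sets $Q_\alpha$, $\alpha\in\Omega$, with $|\Omega|\le\kappa$. For each $x\in C$ choose $\alpha(x)$ with $x\in Q_{\alpha(x)}$.

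If $\dim C<\aleph_m$, take $\eta$ from Lemma 3 and choose

$$v(R)\in\bigcap_{\beta\in\eta(\alpha(R))}V(Q_\beta).$$

This finite intersection belongs to $\mathcal U$, so it is not empty. Every nonempty finite $X\subset C$ has a subset $R$ with $1\le|R|\le m$ and $\alpha(X)\subset\eta(\alpha(R))$. Then $N(v(R))$ misses $X$, as required.

Now let $T$, and hence $V$, be countable, and let $\dim C<\mathfrak p$. If $\mathcal U$ is principal, a single multiplier satisfies (3) on $C$. Otherwise all finite intersections of the sets $V(Q_\alpha)$ are infinite, and since $\kappa<\mathfrak p$ these sets have a pseudo-intersection $\{v^1,v^2,\dots\}$. For each $x\in C$ there is then $k(x)$ such that $x\notin N(v^k)$ for all $k\ge k(x)$. Put $v(\{x\}):=v^{k(x)}$. Selecting from $X$ a point with largest $k(x)$ shows that this is a one-point rule.

We turn to necessity. After a translation we may assume that $x^o:=0\in C$. Choose linearly independent points $e_\alpha\in C$, $\alpha\in\Omega$, with $|\Omega|=\aleph_m$ in case (i) and $|\Omega|=\mathfrak p$ in case (ii). Extend them to a basis, let $\xi_\alpha$ be the coordinate functionals, and set

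$$\Phi=f:=-\sum_{\alpha\in\Omega}\xi_\alpha,\qquad\varepsilon:=\tfrac12.$$

At each point only finitely many terms of the sum are nonzero.

In case (i) let $T:=\Omega$ and $\varphi(\alpha,\cdot):=\xi_\alpha$. Then $x^o$ is a solution, and $L_v(e_\alpha)=-1+v_\alpha$. Suppose that an $m$-point rule exists. For $|B|=m$ let $\eta(B)$ be the union of the supports of all $v(R)$ with $\emptyset\ne R\subset\{e_\beta\mid\beta\in B\}$. Take $A$ from Kuratowski's theorem, and put $X:=\{e_\alpha\mid\alpha\in A\}$. Any $R\subset X$ with $1\le|R|\le m$ omits some $e_\alpha\in X$, and $\alpha$ is then outside the support of $v(R)$. So $L_{v(R)}(e_\alpha)=-1$, a contradiction.

In case (ii) let $M_\alpha\subset\mathbb N$, $\alpha\in\Omega$, have infinite finite intersections but no pseudo-intersection. By including the cofinite sets in the family we may assume that $\bigcap_\alpha M_\alpha=\emptyset$. Let $T:=\mathbb N$ and

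$$\varphi(t,x):=\sum_{\alpha\in\Omega}\xi_\alpha(x)-2^t\sum_{\alpha:\ t\notin M_\alpha}\xi_\alpha(x).$$

For each $x$ there is a $t$ belonging to all $M_\alpha$ with $\xi_\alpha(x)\ne0$, and for this $t$ we have $\varphi(t,x)=-f(x)$. Hence $f\ge0$ on $S$, and $x^o$ is a solution.

Since $\sum_t2^{-t}=1$, every multiplier $v$ has an index $t(v)$ with $2^{t(v)}v_{t(v)}\ge\sum_tv_t$. If $t(v)\notin M_\beta$, then

$$L_v(e_\beta)=-1+\sum_tv_t-\sum_{t\notin M_\beta}2^tv_t\le-1.$$

Suppose that a one-point rule exists, and put $t_\alpha:=t(v(\{e_\alpha\}))$. It follows that

$$\text{every nonempty finite }A\subset\Omega\text{ contains an }\alpha\text{ with }t_\alpha\in M_\beta\ \ \forall\beta\in A.\tag{12}$$

For each $k$ there is $s_k\in\{1,\dots,k\}$ which lies in all $M_\beta$ with $t_\beta\le k$. Indeed, otherwise we could choose for every $s\le k$ an index $\beta_s$ with $t_{\beta_s}\le k$ and $s\notin M_{\beta_s}$, and $A:=\{\beta_1,\dots,\beta_k\}$ would violate (12).

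Thus for every $\beta$ we have $s_k\in M_\beta$ whenever $k\ge t_\beta$. As $\bigcap_\beta M_\beta=\emptyset$, no value occurs infinitely often among the $s_k$. Therefore $\{s_1,s_2,\dots\}$ is a pseudo-intersection, a contradiction. q.e.d.

An infinite-dimensional separable Banach space $C$ has algebraic dimension $2^{\aleph_0}$. By (i), two-point rules exist for all convex problems on such a space, continuous or not, exactly when the continuum hypothesis holds. By (ii), for $\dim C=\aleph_1$ and countably many constraints, ZFC does not decide whether one point always suffices.
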